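# How Well Can One Oblivious Tree Cluster? Limits of Private Clustering via Hierarchically Separated Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad et al. (2022) solve private $k$-median by drawing a tree embedding of $\mathbb R^d$ independently of the data and optimizing on the tree. We ask how good the resulting centers can be for the best possible tree. Suppose that $d\le\log k$, that $n$ is at least a large polynomial in $k$, and that $k+s$ centers are opened, where $s+1$ is at most a small constant fraction of $k$. We show that the best approximation ratio attainable with probability $0.9$ is

$$\Theta(\sqrt d)\ \text{ for $k$-median},\qquad \Theta\!\left(\frac{d\,k\log n}{s+1}\right)\ \text{ for $k$-means}.$$

The lower bounds apply to every data-independent random ultrametric that does not contract distances and meets a weak continuity condition. They survive an additive error of $n^{1/3}$ in the unit ball and any number of Lloyd iterations. In higher dimension they hold with $\log k$ in place of $d$.

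The upper bounds hold in every dimension. They also hold under $\varepsilon$-differential privacy, with additive error $k\,\mathrm{poly}(d,\log n)/\varepsilon$. They use a new tree with convex cells, for which we do not claim near-linear running time.

## 1 Introduction

A tree embedding chosen without looking at the data is a convenient tool for private clustering. Drawing the tree uses no privacy budget, the data enter only through cell counts, and clustering on a tree can be solved exactly by dynamic programming. The drawback is that the algorithm optimizes the wrong metric. In this paper we measure the resulting loss.

**Clustering on an oblivious tree.** Cohen-Addad, Epasto, Lattanzi, Mirrokni, Munoz, Saulpic, Schwiegelshohn and Vassilvitskii [1] follow this approach with a random quadtree. For $k$-median they state an expected ratio of $O(d^{3/2}\log n)$. For $k$-means they use $\log n$ trees in sequence, each repairing the previous solution, and state a ratio of $\mathrm{poly}(d,\log n,1/\alpha)$ with $(1+\alpha)k$ centers. Their $k$-median experiments are far better than their bound, and they ask for scalable methods with better guarantees.

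This suggests two questions. Could a better tree, or a better analysis, give a constant ratio? Is one tree enough for $k$-means?

**Previous Work.** The usual analysis goes through the expected distortion of the embedding. The optimal random partitions of Charikar et al. [2] give distortion $O(\sqrt d\log\Phi)$, where $\Phi$ is the aspect ratio. The quadtree algorithm of [3] has ratio $O(\min(d,\log n)\log\Phi)$. For squared distances, a quadtree can have distortion $\Omega(n)$ [4, 5].

A lower bound on distortion does not show that the centers chosen on the tree are bad in the original space. For optimal transport, Backurs et al. [6] showed that a tree solution can be much better than the distortion suggests. The closest lower bound we know is due to Gravin and Jia [7]. They show that exact optimization in a randomly rotated $\ell_1$ norm loses a factor $\Theta(\sqrt{\log k/\log\log k})$. Their result concerns one particular proxy metric, and we know of no earlier bound that covers all oblivious trees.

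Private algorithms that make further use of the Euclidean geometry achieve constant ratios [8, 9, 10]. Our lower bound separates optimization on one tree from those methods.

**Our Results and Techniques.** Write $z=1$ for $k$-median and $z=2$ for $k$-means. Our first contribution (Theorem 1) is the lower bound

$$\Omega\!\left(\min(d,\log k)^{z/2}\left(\frac{k\log n}{s+1}\right)^{z-1}\right)$$

on the ratio of tree-optimal solutions with $k+s$ centers. It requires $s+1\le c_0k$ and $n\ge k^{C_0}$, for absolute constants $c_0$ and $C_0$. The tree must not contract distances, and it must usually keep polynomially close points close. Its cells may have any shape.

The instance combines two gadgets. *Stars* make the tree waste centers on points that it wrongly considers far apart. *Clouds* make it withhold centers from points that it wrongly considers close. Our analysis of clouds borrows the hypercontractive argument used by Motwani, Naor and Panigrahy [11] for locality-sensitive hashing.

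Our second contribution (Theorems 2 and 3) is a tree that attains this bound, with $d$ in place of $\min(d,\log k)$, for all $0\le s\le k$ and with probability $0.9$. For $k$-median, the factor $\log n$ disappears and $d^{3/2}$ becomes $\sqrt d$. For $k$-means with $(1+\alpha)k$ centers, a single tree gives $O(d\log n/\alpha)$.

The tree is an overlay of random lattice tilings. Periodic tilings and Rogers' lattices have been used for random partitions before [12, 13], as has multiplying expected numbers of cells across scales [14]. We exploit two further properties: our cells are convex, and a rescaling of our tree refines many independent copies of itself.

## 2 Preliminaries

**Notations.** The input $P$ is a multiset of at most $n$ points of $B(0,\Lambda)\subset\mathbb R^d$, where $n\ge2$. The *weight* of a location is its multiplicity. For a multiset $S$ of centers in the ball, let

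$$\mathrm{cost}(P,S)=\sum_{p\in P}\min_{x\in S}\|p-x\|^z .$$

OPT always denotes the minimum cost with $k$ centers. A *Lloyd iteration* assigns each point to a nearest center, and then moves each center whose cluster is nonempty to an optimal center of that cluster. Logarithms are in base 2, and all hidden constants are absolute.

**Differential privacy.** An algorithm is $\varepsilon$-DP if adding or removing one point changes the probability of any event by a factor of at most $e^\varepsilon$. The bound $n$ is public, and $0<\varepsilon\le1$. If each point affects at most $h$ counts, then adding independent $\mathrm{Lap}(h/\varepsilon)$ noise to all counts is $\varepsilon$-DP [15].

**Oblivious tree embeddings.** A *tree metric* is a Borel metric $\mathrm{dist}_T$ on $B(0,\Lambda)$ that satisfies $\mathrm{dist}_T(x,y)\le\max(\mathrm{dist}_T(x,u),\mathrm{dist}_T(u,y))$. The *tree cost* of a solution is its cost measured in $\mathrm{dist}_T$.

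An *oblivious tree embedding* is a random tree metric whose law may depend on $n,k,s,d,z,\Lambda$, but not on $P$, and which satisfies:

- **(E1)** $\mathrm{dist}_T(x,y)\ge\|x-y\|$ for all $x,y$.
- **(E2)** If $\|x-y\|\le n^{-1/10}\Lambda$, then $\Pr[\mathrm{dist}_T(x,y)>n^{-1/100}\Lambda]\le n^{-1/100}$.

Condition (E2) is weak: expected distortion $n^{0.08}$ already implies it. The quadtree of [1], with uniform cut positions, also satisfies it once $n$ is a large polynomial in $2d$. Indeed, after $i$ rounds of $d$ cuts its cells have diameter at most $2\sqrt d\,(2/3)^i\Lambda$, and $x,y$ have been separated with probability at most $\sqrt d\,3^i\|x-y\|/\Lambda$. It suffices to take $3^i\approx n^{1/20}$.

We use two classical results.

**Fact 1** (Gaussian hypercontractivity [16]). *Let $G,G'$ be $\rho$-correlated standard Gaussian vectors, with $0\le\rho<1$. Every Borel set $A$ satisfies $\Pr[G\in A,\,G'\in A]\le\Pr[G\in A]^{2/(1+\rho)}$.*

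**Fact 2** (Rogers [17]). *In every dimension there is a lattice whose covering radius is at most three times its packing radius.*

## 3 Lower Bound for Every Oblivious Tree

**Theorem 1.** *There are constants $c_0,C_0>0$ with the following property. Let $z\in\{1,2\}$, $d\ge1$, $1\le s+1\le c_0k$ and $n\ge k^{C_0}$. For every oblivious tree embedding there is an input $P$ of $n$ points for which the following holds with probability at least $0.9$. Every solution $S$ with at most $k+s$ centers, whose tree cost is within $n^{1/3}\Lambda^z$ of the minimum for $k+s$ centers, satisfies*

$$\mathrm{cost}(P,S)\ \ge\ c_0\min(d,\log k)^{z/2}\left(\frac{k\log n}{s+1}\right)^{z-1}\mathrm{OPT}+n^{1/3}\Lambda^z .$$

*The inequality remains true after any number of Lloyd iterations.*

**Construction.** We draw $P$ at random, independently of the tree, and fix it by averaging at the end. Rescale so that $\Lambda=k$.

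We take $c_0$ small and then $C_0$ large. Thus $k\ge1/c_0$ is large, and each positive power of $n$ appearing below exceeds each polynomial in $k$ and $\log n$ appearing below. Set

$$D=\min\!\left(d,\lfloor\tfrac18\log k\rfloor\right),\qquad L=\lfloor\tfrac1{800}\log n\rfloor,\qquad W=\lceil n^{3/4}\rceil .$$

Let $\delta$ and $Z$ be $n^{-1/8}$ and $10^{-8}kL/(s+1)$, each rounded up to a power of two. Then $Z\ge6L$ and $Z\delta\le n^{-1/9}$. For $1\le j\le L$, put

$$\ell_j=\delta4^{-j},\qquad \phi_j=Z\ell_j/2,\qquad w_j=W4^{jz}.$$

The product $\omega=w_j\ell_j^z$ does not depend on $j$, and $\omega\ge n^{1/2}$. We work in a subspace $\mathbb R^D$.

A *star* is drawn as follows.

1. Take independent standard Gaussian vectors $U,U'$, and let $X(\phi)=U\cos\phi+U'\sin\phi$. This is a stationary process.
2. Pick $a$ uniformly in $[0,1)$. For each $j$, pick $b_j$ uniformly in the dyadic interval of length $\ell_j$ that contains $a$.
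3. Place a *hub* of weight $w_L$ at $X(a)$, and a *satellite* of weight $w_j$ at each $X(b_j)$.

For the *clouds*, first pick one index $i\in\{1,\dots,L\}$ uniformly, shared by all clouds. Let $\nu^2=D(1-\cos\phi_i)$ and $K=2\cdot16^D\le2\sqrt k$. A cloud consists of the $K$ points

$$\sqrt{1-\nu^2}\,U+\nu G_t,\qquad 1\le t\le K,$$

each of weight $w_i/2$. Here $U,G_1,\dots,G_K$ are independent standard Gaussian vectors, conditioned on the $G_t$ being pairwise at least $10^{-6}\sqrt D$ apart.

Bounding the Gaussian density by its maximum gives $\Pr[\|G_1-G_2\|\le\beta\sqrt D]\le(2\beta)^D$. So the conditioning event fails with probability at most $K^2(2\cdot10^{-6})^D<0.01$.

The input has $\lfloor k/(2K)\rfloor$ clouds, with $k_c\in[k/4,k/2]$ locations in total, and $k-k_c$ stars. These *gadgets* are independent given $i$. Their total weight is at most $3kWn^{1/200}\le n$. We add the missing weight to one hub. Let $S^*$ consist of the $k$ hubs and cloud points.

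**Analysis.** We first check that the gadgets do not interact.

**Lemma 1.** *With probability at least $0.98$, all of the following hold.*

1. *$P\subset B(0,\Lambda)$.*
2. *Every gadget has tree diameter at most $kn^{-1/100}$.*
3. *Different gadgets are at Euclidean distance at least $g:=k^{-3}$.*
4. *$\mathrm{OPT}\le100\,kL\omega D^{z/2}$.*

*Proof.* At most $2k$ Gaussian vectors are used. By Markov's inequality, all have norm at most $k/2$, except with probability $O(D/k)$. This gives item 1. It also bounds the Euclidean diameter of every gadget by $k\max(\ell_1,\nu)\le n^{-1/10}\Lambda$. Item 2 then follows from (E2) and a union bound over at most $k^2(L+1)^2$ pairs.

Each gadget lies within $kn^{-1/10}$ of its base vector, which is $X(a)$ or $\sqrt{1-\nu^2}\,U$. Given $i$, the base vectors are independent Gaussians with variance at least $1/2$ per coordinate. Their first coordinates are pairwise $2g$ apart, except with probability $O(1/k)$. This gives item 3.

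Finally, $\mathbb E\|X(a)-X(b_j)\|^2\le D\ell_j^2$. Hence $\mathbb E\,\mathrm{cost}(P,S^*)\le kL\omega D^{z/2}$, and Markov's inequality gives item 4. ∎

For the next two lemmas, fix the tree. Extend it to $\mathbb R^D$ by putting each point outside the ball at infinite distance from all others.

Let $\tau_j$ be a median of $\mathrm{dist}_T(X(0),X(\phi_j))$. It is finite, and (E1) gives $\tau_j=\Omega(\phi_j)$. In particular,

$$\theta:=w_i\tau_i^z=\Omega(\omega).$$

Call a star *torn* if $w_j\,\mathrm{dist}_T(X(a),X(b_j))^z\ge\theta$ for some $j$.

**Lemma 2.** *With probability at least $0.98$, at least $2s+1$ stars are torn.*

*Proof.* Let $\mathcal J=\{j:\tau_j/\ell_j\ge\tau_i/\ell_i\}$. Since $i$ is uniform, $|\mathcal J|\ge L/100$ with probability at least $0.99$. Fix such an $i$. Every $j\in\mathcal J$ satisfies $w_j\tau_j^z\ge\theta$.

The relation $\mathrm{dist}_T<\tau_j$ is an equivalence relation. Call an interval of length $\ell_j$ *mixed* if no class of this relation contains $X(\phi)$ for more than 90% of the $\phi$ in the interval.

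Consider the intervals $I_u=[0,\ell_j)+u\ell_j/2$ for $0\le u<2Z$. If none is mixed, they all have the same dominant class, because consecutive intervals overlap in half their length. In that case, for a uniform $\phi\in I_0$, both $X(\phi)$ and $X(\phi+\phi_j)$ lie in this class with probability at least $0.8$. By stationarity and the definition of $\tau_j$,

$$0.8\,\Pr[\text{no }I_u\text{ is mixed}]\le\tfrac12 .$$

So some $I_u$ is mixed with probability at least $3/8$. The intervals with odd $u$ are a translate of those with even $u$. Hence each *block*, meaning a dyadic interval of length $Z\ell_j$, contains a mixed dyadic interval of length $\ell_j$ with probability at least $3/16$.

Let $E_j\subset[0,1)$ be the union, over all blocks that have one, of the first such interval in the block. Then $\mathbb E|E_j|\ge3/(16Z)$.

Let $j'>j$. Each interval of $E_j$ either lies in one block of index $j'$ or is a union of such blocks. Therefore

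$$|E_j\cap E_{j'}|\le|E_j|\max(4^{j-j'},1/Z).$$

These overlaps sum over $j'>j$ to at most $(1/3+L/Z)|E_j|\le|E_j|/2$. It follows that

$$\mathbb E\Big|\bigcup_{j\in\mathcal J}E_j\Big|\ \ge\ \frac12\sum_{j\in\mathcal J}\mathbb E|E_j|\ \ge\ \frac{3L}{3200Z}.$$

If $a\in E_j$, then $X(b_j)$ falls outside the class of $X(a)$ with probability at least $0.1$. So each star is torn, independently, with probability at least $L/(11000Z)$. There are at least $k/2$ stars, so the expected number of torn stars exceeds $2000(s+1)$. Chebyshev's inequality completes the proof. ∎

Call two points of the same cloud *twins* if their tree distance is at most $\tau_i$.

**Lemma 3.** *With probability at least $0.99$, there are $2s+1$ disjoint pairs of twins.*

*Proof.* Fix $i$, and first ignore the conditioning in the definition of a cloud. Let $G,G'$ be $(1-1/D)$-correlated standard Gaussian vectors, and put

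$$Y=\sqrt{1-\nu^2}\,U+\nu G,\qquad Y'=\sqrt{1-\nu^2}\,U+\nu G'.$$

Their correlation is $1-\nu^2/D=\cos\phi_i$. So $(Y,Y')$ has the law of $(X(0),X(\phi_i))$.

Let $\mu$ be the measure of the class of $Y$ under the relation $\mathrm{dist}_T\le\tau_i$, taken with respect to the law of $Y$ given $U$. Classes of measure zero contribute nothing to the probability that $Y'$ is in the class of $Y$, since $Y'$ has a density given $U$ and $G$. Applying Fact 1 to the other classes, conditionally on $U$, gives

$$\tfrac12\le\Pr[\mathrm{dist}_T(Y,Y')\le\tau_i]\le\mathbb E\,\mu^{1/(2D-1)}\le\mathbb E\,\mu^{1/(2D)} .$$

Hence $\mu\ge16^{-D}$ with probability at least $1/3$. As $K-1\ge16^D$, a given cloud point has a twin with probability at least $(1-1/e)/3>0.21$. After conditioning, this probability is still at least $0.2$.

There are $\Omega(\sqrt k)$ independent clouds. By Chebyshev's inequality, with probability $0.99$ at least $0.15k_c$ cloud points have a twin. Being twins is transitive, so these points contain at least $0.05k_c\ge2s+1$ disjoint pairs. ∎

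*Proof of Theorem 1.* Assume the conclusions of Lemmas 1–3, and let $S$ be as in the statement. Say that a center is *attached* to a gadget if it is within Euclidean distance $g/4$ of it.

The tree cost of $S^*$ is at most $2kw_L(kn^{-1/100})^z\le2k^3Wn^{-1/200}$. A gadget with no center within distance $g/8$ would have tree cost at least $W(g/8)^z$, by (E1). This exceeds the tree cost of $S^*$ by more than $n^{1/3}\Lambda^z$. So every gadget has a center of $S$ within distance $g/8$.

We claim that at most $k_c-s-1$ centers are attached to clouds. Suppose not. Form a multiset $S'$ by deleting the unattached centers, and moving each attached center to the point of its gadget that is nearest in the tree.

No point's tree cost increases. By the ultrametric inequality, a moved center gets no farther from any point of its own gadget. Also, a center not attached to a gadget was farther from it than the gadget's tree diameter. We now improve $S'$ by one swap.

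*Opening a center.* The stars hold at most $(k-k_c)+2s$ centers, and each holds at least one. So some torn star holds exactly one. By the ultrametric inequality, either its hub or the satellite that tears it pays at least $\theta$. Opening a center there saves at least $\theta$.

*Closing a center.* If two cloud centers coincide, one can be closed at no cost. Otherwise, at most $s$ cloud points are not centers. Each of them rules out at most two of the $2s+1$ pairs of twins: the pair containing it, and the pair containing the center that serves it. In a remaining pair, both points are centers that serve only themselves. Closing one of them costs at most $(w_i/2)\tau_i^z=\theta/2$.

The swap saves at least $\theta/2=\Omega(n^{1/2})>n^{1/3}\Lambda^z$. This contradicts the choice of $S$ and proves the claim.

Cloud points are pairwise at distance at least $\xi=10^{-6}\nu\sqrt D=\Omega(DZ\ell_i)$. By the claim, at least $s+1$ of them have no center at distance less than $\xi/2$. Hence

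$$\mathrm{cost}(P,S)=\Omega\big((s+1)\,\omega\,(DZ)^z\big).$$

This is $\Omega(n^{1/2})$, so it exceeds $2n^{1/3}\Lambda^z$. By Lemma 1 and the choice of $Z$, it is also $\Omega(D^{z/2}Z^{z-1})\,\mathrm{OPT}$. Averaging the two bounds gives the stated inequality.

In a Lloyd iteration, every point has a center at distance less than $g/4$, so it picks a center attached to its own gadget. A center that is picked moves into the convex hull of that gadget, and the other centers stay where they are. So the attachments do not change, and every gadget keeps a center within distance $g/8$. The bound therefore persists.

All of this holds with probability at least $0.95$ over $P$ and the tree. Hence some fixed $P$ satisfies the theorem. ∎

## 4 A Tree with Convex Cells

**Construction.** Take the lattice of Fact 2, scaled to have packing radius $\sqrt d$. Let $V$ be its Voronoi cell, with ties broken lexicographically. Then $V$ is convex, its lattice translates partition $\mathbb R^d$, and its diameter is at most

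$$R:=6\sqrt d .$$

A *random tiling of size $\ell$* is this partition after a uniform shift, a uniform orthogonal transformation, and a dilation by $\ell$.

A *scale* is a number $2^a$ with $a\in\mathbb Z$. For every scale $\ell$, draw independent random tilings $\Pi_{\ell,1},\Pi_{\ell,2},\dots$ of size $\ell$. The *cells of scale $\sigma$* are the parts of the common refinement of

$$\{\Pi_{\ell,j}\ :\ j^2\sigma\le\ell\}.$$

These partitions are nested, and they form our tree $T$. A cell $c$ is always considered together with its scale $\sigma_c$. It is convex and has diameter at most $R\sigma_c$. We write $C_\sigma(x)$ for the cell of scale $\sigma$ containing $x$, and $w(A)=|P\cap A|$.

The tilings used at scale $\sigma$ satisfy

$$\sum\frac1\ell\ \le\ \frac1\sigma\sum_{a\ge0}2^{-a/2}\ \le\ \frac4\sigma. \tag{1}$$

For $x\ne y$, let $\mathrm{dist}_T(x,y)$ be $R$ times the smallest scale at which $x$ and $y$ share a cell. Then (E1) holds. Lemma 5 below shows that this distance is almost surely finite on the ball, and that (E2) holds once $n$ is a large polynomial in $2d$.

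**Analysis.** We begin with a single tiling.

**Lemma 4.** *Let $N$ be the number of tiles of a random tiling of size 1 that meet a set $X$.*

- *(a) If $X$ has at most $m$ points, where $m\ge2$, and diameter at most $r\le1$, then $\mathbb EN\le\exp(r\sqrt{2\ln m})$.*
- *(b) If in addition $m=3$, then $\Pr[N=3]\le5r^2$.*
- *(c) If $X$ is any subset of a ball of radius $r>0$, then $\mathbb EN\le\exp(r\sqrt d)$.*

*Proof.* Fix the orientation. Up to its boundary, $V$ is symmetric. Averaging over the shift gives

$$\mathbb EN=\frac{\mathrm{vol}(X+V)}{\mathrm{vol}\,V},\qquad \Pr[N=1]=\frac{\mathrm{vol}\{y:y+X\subseteq V\}}{\mathrm{vol}\,V}.$$

Part (c) follows from $B(0,r)+\overline V\subseteq(1+r/\sqrt d)\overline V$.

For the other parts, assume $0\in X$. Write the facet inequalities of $V$ as $\langle g_f,y\rangle\le1$, so that $\|g_f\|\le1/\sqrt d$. Let $\pi_f$ be the fraction of the volume of $V$ that lies in the cone over facet $f$. Let $h_f=\max_{x\in X}\langle g_f,x\rangle\ge0$.

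If $y\in X+V$, then $\langle g_f,y\rangle\le1+h_f$. If $y+X\subseteq V$, then $\langle g_f,y\rangle\le1-h_f$. Computing volumes cone by cone gives

$$\mathbb EN\le\sum_f\pi_f(1+h_f)^d,\qquad \Pr[N=1]\le\sum_f\pi_f\max(0,1-h_f)^d .$$

Let $G$ equal $d\,g_f$ with probability $\pi_f$, and put $h=\max_{x\in X}\langle G,x\rangle$. Averaging over the orientation yields

$$\mathbb EN\le\mathbb Ee^h,\qquad \Pr[N=1]\le\mathbb Ee^{-h}.$$

The vector $G$ is now rotation invariant, and $\|G\|\le\sqrt d$. The even moments of $\langle G,x\rangle$ are therefore at most those of a Gaussian of variance $\|x\|^2$. Hence $\mathbb Ee^{th}\le me^{t^2r^2/2}$ for $t\ge0$.

For (a), take $t=\sqrt{2\ln m}/r\ge1$ and use $\mathbb Ee^h\le(\mathbb Ee^{th})^{1/t}$.

For (b), note that $\mathbf 1[N=3]=N-2+\mathbf 1[N=1]$. Comparing power series gives $e^h+e^{-h}-2\le r^2e^{h/r}$. So $\Pr[N=3]\le3\sqrt e\,r^2\le 5r^2$. ∎

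**Lemma 5.** *For every scale $\sigma$ the following hold.*

- *(a) A set of at most $m$ points, of diameter at most $r\le\sigma$, meets $1+O(m^{1/4}r/\sigma)$ cells of scale $\sigma$ in expectation. In particular, any $x,y$ are separated with probability $O(\|x-y\|/\sigma)$.*
- *(b) Three points at mutual distances at most $r\le\sigma$ lie in three different cells with probability $O(r^2/\sigma^2)$.*
- *(c) A ball of radius $r$ meets at most $\exp(4r\sqrt d/\sigma)$ cells in expectation. Given the cells of scale $2\sigma$, each of them has at most $e^{48d}$ children in expectation.*

*Proof.* Apply the tilings one at a time. By independence, each one multiplies the expected number of pieces by at most the factor given in Lemma 4.

With (1), this proves (c). For the second statement of (c), take $r=2R\sigma$. In case (a), it bounds the expectation by

$$\exp\!\Big(\frac{4r}{\sigma}\sqrt{2\ln m}\Big)\le1+\frac r\sigma\exp\big(4\sqrt{2\ln m}\big)=1+O\Big(\frac{m^{1/4}r}\sigma\Big),$$

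where the inequality is convexity of the exponential.

For (b), either one tiling splits the points into three parts, or two different tilings both split them. The probability is at most $\sum5(r/\ell)^2+\big(\sum O(r/\ell)\big)^2=O(r^2/\sigma^2)$. ∎

The next lemma is the reason for using many tilings of each size.

**Lemma 6.** *Let $q$ be a power of two. On the probability space of $T$ there are $q$ mutually independent trees, each distributed as $T$, with the following property. For every $\sigma$, the partition of $T$ at scale $\sigma/q^2$ refines the partition of each of them at scale $\sigma$.*

*Proof.* For $1\le u\le q$, let the $u$-th tree use $\Pi_{\ell,q(j-1)+u}$ in place of $\Pi_{\ell,j}$. If $j^2\sigma\le\ell$, then $(q(j-1)+u)^2\sigma/q^2\le\ell$. ∎

Convexity lets us sum over all scales without losing a logarithm.

**Lemma 7.** *For all points $p,o$ and all $t>0$,*

$$\mathbb E\sum_{c\,:\ p\in c,\ o\notin c,\ \sigma_cw(c)\ge t}\frac1{w(c)}\ =\ O\Big(\frac{\|p-o\|}t\Big).$$

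*Proof.* Assume $r=\|p-o\|>0$. Put $u=(o-p)/r$ and $y_a=p+au$. Define $f_\sigma(A)=1/(\sigma w(A))$ if $\sigma w(A)\ge t$, and $f_\sigma(A)=0$ otherwise.

Suppose $o\notin C_\sigma(p)$. By convexity, the set $\{a\ge0:y_a\in C_\sigma(p)\}$ is an interval with right endpoint $a_0\le r$. By Lemma 5(a), $a_0>0$ almost surely. Considering the values $a\in(a_0-\eta\sigma,a_0)$ shows that

$$\mathbf 1[o\notin C_\sigma(p)]\;\sigma f_\sigma(C_\sigma(p))\ \le\ \liminf_{\eta\to0}\frac1\eta\int_0^r\mathbf 1[y_a+\eta\sigma u\notin C_\sigma(y_a)]\,f_\sigma(C_\sigma(y_a))\,da .$$

The cell $C_\sigma(y)$ has the law of $y+\sigma A$, where $A=C_1(0)$. Summing over $\sigma$ and applying Fatou's lemma, the quantity in the statement is at most

$$\liminf_{\eta\to0}\frac1\eta\int_0^r\mathbb E\Big[\mathbf 1[\eta u\notin A]\sum_\sigma f_\sigma(y_a+\sigma A)\Big]\,da .$$

The set $A$ is convex and contains $0$. So $\sigma w(y_a+\sigma A)$ at least doubles when $\sigma$ doubles, and the inner sum is at most $2/t$. Finally, $\Pr[\eta u\notin A]=O(\eta)$ by Lemma 5(a). ∎

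## 5 Matching Algorithm for $k$-Median

**Algorithm.** We use the template of [1] with the tree of Section 4, and state it for both values of $z$. Put

$$v(c)=w(c)\,\sigma_c^z,\qquad F(S)=\sum_{c\,:\,c\cap S=\emptyset}v(c).$$

Summing a geometric series for each point shows that the tree cost of $S$ is $(2^z-1)R^zF(S)$.

> **Algorithm 1.**
> 1. Draw $T$. Let $\sigma_{\min}$ be $\Lambda/n$ rounded down to a scale, and let $\sigma_{\max}$ be $500\sqrt d\,\Lambda$ rounded up to a scale. Keep the cells that meet $B(0,\Lambda)$ and have one of the $h=O(\log(nd))$ scales in $[\sigma_{\min},\sigma_{\max}]$.
> 2. In each kept cell of scale $\sigma_{\min}$, fix a representative point in $B(0,\Lambda)$, independently of $P$.
> 3. For each kept cell, set $\tilde w(c)=w(c)+\mathrm{Lap}(h/\varepsilon)$.
> 4. Return a multiset $S$ of $k+s$ representatives that minimizes $\sum\tilde w(c)\sigma_c^z$, where the sum is over the kept cells disjoint from $S$.

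Step 4 is a dynamic program on the tree. As written, the algorithm enumerates $(nd)^{O(d)}$ cells in expectation, so our claims concern accuracy and not speed.

**Theorem 2.** *Let $z=1$ and $0\le s\le k$. Algorithm 1 is $\varepsilon$-DP. With probability at least $0.9$, its output has cost at most*

$$O(\sqrt d)\cdot\mathrm{OPT}+O\big(kd^2\log^2(nd)\,\Lambda/\varepsilon\big).$$

*An exact tree optimum satisfies the same bound without the additive term.*

**Analysis.** We first account for the noise.

**Lemma 8.** *For $z\in\{1,2\}$, Algorithm 1 is $\varepsilon$-DP. There is a number $\Delta=O(d^{1+z/2}\log^2(nd)\Lambda^z/\varepsilon)$ for which the following holds with probability at least $0.97$. If $S'\subset B(0,\Lambda)$ is obtained by moving $j\ge1$ centers of the output $S$, then $F(S)\le F(S')+j\Delta$.*

*Proof.* Each point lies in $h$ kept cells, which gives privacy.

By Lemma 5(c) and Markov's inequality, with probability at least $0.98$ the ball lies in one cell of scale $\sigma_{\max}$, and there are $e^{O(dh)}$ kept cells. Given this, with probability $0.99$ every noise term has absolute value at most $\mathcal E=O(dh^2/\varepsilon)$.

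Let $F^\circ$ be the part of $F$ that comes from kept cells. Then $0\le F-F^\circ\le n\sigma_{\min}^z\le\Lambda^z$. Replacing centers by their representatives does not change $F^\circ$. Moving one center changes the occupancy of at most two cells per scale. So the optimality of $S$ for the noisy objective gives $F^\circ(S)\le F^\circ(S')+4j\mathcal E\sigma_{\max}^z$. ∎

From now on $z=1$. Call $S$ *$\Delta$-stable* if moving one center to a point of $P$ never decreases $F$ by more than $\Delta$. Let $S$ be a $\Delta$-stable solution with at least $k$ centers, and define its *price*

$$\lambda=\max\{v(c):c\cap S=\emptyset\}.$$

Fix an optimal Euclidean solution $O$, discarding empty clusters. For $o\in O$, let $P_o$ be its cluster, $n_o=|P_o|$, and $r_o$ the average distance from $P_o$ to $o$.

The *core* of $P_o$ consists of its points within distance $1000r_o$ of $o$. It has at least $0.999n_o$ points. A scale is *good* for $o$ if two cells of that scale together contain at least $0.99n_o$ core points. Let $\sigma_o$ be the infimum of the good scales.

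If $\sigma$ is not good, then three random core points lie in different cells with probability at least $0.009^2$. By Lemma 5(b), a scale $\sigma\ge2000r_o$ therefore fails to be good with probability $O(r_o^2/\sigma^2)$. Summing over scales gives $\mathbb E\sigma_o=O(r_o)$, and so

$$\mathbb E\sum_on_o\sigma_o=O(\mathrm{OPT}). \tag{2}$$

Points outside $P_o$ are *foreign* to $o$. Say that $o$ *owns* a cell if the cell contains a center of $S$, misses at most $n_o/200$ points of $P_o$, and contains at most $n_o/200$ foreign points.

**Lemma 9.** *Every $o\in O$ satisfies*

$$n_o\min_{x\in S}\|o-x\|\le1000\,n_or_o+O(R)\,(n_o\sigma_o+\lambda).$$

*If $o$ owns a cell, the same bound holds with $\Delta$ in place of $\lambda$.*

*Proof.* Let $\sigma>\sigma_o$ be a scale, and let $a_1,a_2$ be two cells showing that it is good. We may assume that $a_1$ has at least $0.49n_o$ core points.

If $\sigma>3\lambda/n_o$, then $v(a_1)>\lambda$, so $a_1$ contains a center. That center is within distance $R\sigma$ of a core point. This proves the first bound.

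Now suppose that $o$ owns $c$, and let $\sigma>\max(\sigma_o,100\Delta/n_o)$. It again suffices to find a center within distance $R\sigma$ of a core point. Suppose there is none. Then $\sigma_c>\sigma$, and $a_1$ is a subcell of $c$ with no center. At most $0.02n_o$ points of $c$ lie outside $a_1\cup a_2$.

We use the following consequence of stability. Let $a$ be a cell of scale $\sigma$ that contains input points but no center, and let $c'$ be an ancestor of $a$ that contains a center. Then $c'$ has a subcell $b$ of scale at least $\sigma$ that is disjoint from $a$, contains a center, and satisfies

$$w(b)\ge w(a)/2-n_o/200 .$$

To see this, take the lowest ancestor of $a$ that contains a center $x$, and let $b$ be its child containing $x$. Moving $x$ to an input point of $a$ gains at least $\sigma_bw(a)$ and loses at most $2\sigma_bw(b)$. The net gain is at most $\Delta\le\sigma_bn_o/100$, which gives the inequality.

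Applied to $a_1\subset c$, this yields a cell $b_1$ with $w(b_1)\ge0.24n_o$. Hence $a_2\subseteq b_1$ and $w(a_2)\ge0.22n_o$. In particular $a_2$ contains a core point, so it contains no center.

Applied to $a_2\subset b_1$, it yields a subcell of $c$ that avoids $a_1\cup a_2$ and has weight at least $0.1n_o$. This is a contradiction. ∎

It remains to show that few optimal centers own no cell. For $t>0$, let $c_o(t)$ be the cell containing $o$ whose scale is $t/n_o$ rounded up. A point of $P_o$ is *detached* in a cell that contains it but does not contain $o$. We define three quantities that depend on the tree but not on $S$.

- $M(t)$ is the number of $o$ for which $c_o(t)$ contains more than $n_o/200$ foreign points.
- $H(t)$ is the number of $o$ for which $c_o(t)$ misses more than $n_o/200$ points of $P_o$.
- $J(t)$ is the sum, over cells with $v(c)\ge t$, of the fraction of the points of $c$ that are detached.

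The function $M$ is nondecreasing, while $H$ and $J$ are nonincreasing. Lemma 5(a) with Markov's inequality, and Lemma 7, give respectively

$$\mathbb EH(t)=O(\mathrm{OPT}/t),\qquad \mathbb EJ(t)=O(\mathrm{OPT}/t). \tag{3}$$

**Lemma 10.** *Suppose $\lambda>2\Delta$. Then $M(\lambda/8)\le800J(\lambda/4)$, and at most $800J(\lambda/4)+H(\lambda/8)$ optimal centers own no cell.*

*Proof.* Consider moving a center $x$ into an unoccupied cell of value $\lambda$. By stability, the cells whose only center is $x$ have total value at least $\lambda-\Delta>\lambda/2$. These cells form a chain along which $v$ at least doubles. So one of them, $c_x$, has $v(c_x)\ge\lambda/4$. The cells $c_x$ are pairwise disjoint.

Write $J=J(\lambda/4)$. At least $k-400J$ of the cells $c_x$ have detached fraction at most $1/400$, and each such cell contains an optimal center. Since $|O|\le k$, at least $k-800J$ of them contain exactly one.

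Let $c$ be one of these cells, and let $o$ be its optimal center. All foreign points of $c$ are detached. So $w(c)\le2n_o$, and $c$ has at most $n_o/200$ foreign points. Moreover $\sigma_c=v(c)/w(c)\ge\lambda/(8n_o)$, so $c\supseteq c_o(\lambda/8)$.

Thus $o$ is not counted by $M(\lambda/8)$, and it owns $c$ unless it is counted by $H(\lambda/8)$. ∎

We cannot substitute the random price $\lambda$ into (3). We use Lemma 6 to reduce to a few fixed thresholds.

*Proof of Theorem 2.* Let $\Delta\ge0$ be fixed, and let $S$ be any random $\Delta$-stable solution with at least $k$ centers. We show that, with probability at least $0.95$,

$$\mathrm{cost}(P,S)=O(R)\,(\mathrm{OPT}+k\Delta). \tag{4}$$

By (2), $\sum_on_o\sigma_o=O(\mathrm{OPT})$ with probability $0.99$. On this event, Lemma 9 and the triangle inequality give (4) whenever $\lambda\le2\Delta$. They also give (4) whenever only $O(\mathrm{OPT}/\lambda)$ optimal centers own no cell.

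Choose a number $\lambda_0$ with $\Pr[\lambda\le\lambda_0]\ge0.99$ and $\Pr[\lambda\ge\lambda_0]\ge0.01$. If $\lambda_0\le2\Delta$ we are done, so assume otherwise.

By (3), with probability at least $0.005$ we have both $\lambda\ge\lambda_0$ and $J(\lambda_0/4)=O(\mathrm{OPT}/\lambda_0)$. By Lemma 10 and monotonicity, there is therefore an absolute constant $C$ such that

$$\Pr\big[M(\lambda_0/8)\le C\cdot\mathrm{OPT}/\lambda_0\big]\ge0.005 .$$

Apply Lemma 6 with $q=2^{10}$, and let $t_0=\lambda_0/(8q^2)$. Refining a cell cannot add foreign points. So $M(t_0)$ is at most the value of $M(\lambda_0/8)$ in each of the $q$ independent trees. Hence $M(t_0)\le C\cdot\mathrm{OPT}/\lambda_0$ with probability at least $1-0.995^q\ge0.99$.

Using (3) again, with probability at least $0.95$ all of the following hold:

$$\sum_on_o\sigma_o=O(\mathrm{OPT}),\qquad \lambda\le\lambda_0,\qquad M(t_0)+J(t_0/8)+H(t_0/16)=O(\mathrm{OPT}/\lambda_0).$$

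Assume these, and assume $\lambda>2\Delta$. There are two cases.

- If $\lambda\ge t_0/2$, then Lemma 10 shows that $O(\mathrm{OPT}/\lambda_0)$ optimal centers own no cell.
- If $\lambda<t_0/2$, consider any $o$ counted by neither $M(t_0)$ nor $H(t_0)$. It satisfies $v(c_o(t_0))\ge0.995\,t_0>\lambda$. So $c_o(t_0)$ contains a center, and $o$ owns it. Again $O(\mathrm{OPT}/\lambda_0)$ optimal centers own no cell.

Since $\lambda\le\lambda_0$, this proves (4).

An exact tree optimum is $0$-stable. The output of Algorithm 1 is $\Delta$-stable, for the $\Delta$ of Lemma 8, except with probability $0.03$. On that exceptional event, replace it in the analysis by an exact optimum. The theorem now follows from (4) and $R=6\sqrt d$. ∎

## 6 Extension to $k$-Means

For squared distances we bound the tree cost directly. The extra centers are spent on the groups of points that the tree separates most expensively from their optimal center.

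**Theorem 3.** *Let $z=2$ and $0\le s\le k$. Algorithm 1 is $\varepsilon$-DP. With probability at least $0.9$, its output has cost at most*

$$O\!\left(\frac{d\,k\log n}{s+1}\right)\cdot\mathrm{OPT}+O\big(kd^3\log^2(nd)\,\Lambda^2/\varepsilon\big).$$

*An exact tree optimum satisfies the same bound without the additive term.*

**Lemma 11.** *Let $\theta>0$, and let $A$ consist of $N$ points within distance $r>0$ of $o$. One can choose $S_A\subseteq A$, depending on $T$, so that*

$$\mathbb E\big[F_A(\{o\}\cup S_A)+\theta|S_A|\big]=O\big(Nr^2+r\sqrt{N\theta}\big),$$

*where $F_A$ is the function $F$ for the input $A$.*

*Proof.* Write $N_c=|A\cap c|$. Open a center in every cell $c\not\ni o$ with $\sigma_c\ge2r$ and $N_c\sigma_c^2\ge\theta$. Scales below $2r$ contribute $O(Nr^2)$ in total. A scale $\sigma\ge2r$ contributes at most

$$\theta\sum_{c\not\ni o,\ \sigma_c=\sigma}\min(1,\,uN_c/N),\qquad\text{where } u=N\sigma^2/\theta .$$

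If $u\le1$, the sum has expectation $O(ur/\sigma)$, by the separation bound in Lemma 5(a).

If $u>1$, sample $\lceil u\rceil$ independent uniform points of $A$. They hit the cell $c$ with probability at least $(1-1/e)\min(1,uN_c/N)$. Applying Lemma 5(a) to the sample together with $o$ shows that the sum has expectation $O(u^{1/4}r/\sigma)$.

In both cases, the scale contributes $O(r\sqrt{N\theta})\min(u^{1/2},u^{-1/4})$ in expectation. The value of $u$ quadruples from one scale to the next, so these terms sum to $O(r\sqrt{N\theta})$. ∎

*Proof of Theorem 3.* We show that, with probability $0.99$, some solution with at most $k+s$ centers has $F=O(k\log n/(s+1))\cdot\mathrm{OPT}$. This is immediate if $\mathrm{OPT}=0$, so assume otherwise.

Consider an optimal cluster of positive cost, with center $o$ and root-mean-square radius $\rho_o$. Split it into rings around $o$ with outer radii $2^j\rho_o$, for $0\le j\le\lceil\frac12\log n\rceil$. In total there are at most $Q=k(2+\log n)$ rings. Their sizes $N$ and outer radii $r$ satisfy $\sum Nr^2\le5\,\mathrm{OPT}$.

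For a constant $\kappa\ge1$, apply Lemma 11 to every ring with

$$\theta=\frac{\kappa^2Q\cdot\mathrm{OPT}}{(s+1)^2}.$$

Let $O$ be the set of optimal centers, and let $S'$ be the union of the sets $S_A$. By the Cauchy–Schwarz and Markov inequalities, with probability $0.99$,

$$F(O\cup S')+\theta|S'|\ \le\ C\big(\mathrm{OPT}+\sqrt{\theta Q\cdot\mathrm{OPT}}\big)\ \le\ \frac{2C\kappa Q}{s+1}\,\mathrm{OPT},$$

where $C$ is an absolute constant that does not depend on $\kappa$. Taking $\kappa>2C$ gives $|S'|<s+1$. So $O\cup S'$ is the required solution.

By (E1), every solution $S$ has Euclidean cost at most $3R^2F(S)$. This proves the claim for an exact tree optimum. By Lemma 8, with probability $0.97$ the output of Algorithm 1 exceeds the minimum of $F$ by at most $2k\Delta$. This gives the additive term. ∎

## 7 Conclusion

For $d\le\log k$, $s+1\le c_0k$ and $n\ge k^{C_0}$, Theorems 1–3 determine, up to constant factors, the ratio achievable by optimizing on one oblivious tree. For $k$-median, the dependence on $n$ can be removed, but a factor $\sqrt d$ must remain. For $k$-means, each of the factors $d$, $\log n$ and $k/(s+1)$ is necessary.

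The lower bound does not cover algorithms that combine several trees, such as the $k$-means algorithm of [1], or that redistribute centers using Euclidean distances. Three questions remain open:

- What is the optimal ratio when $d$ is much larger than $\log k$?
- Does Theorem 2 hold in expectation?
- Can a tree with the optimal ratio be used in near-linear time?

## References

1. V. Cohen-Addad, A. Epasto, S. Lattanzi, V. Mirrokni, A. Munoz, D. Saulpic, C. Schwiegelshohn, S. Vassilvitskii. Scalable differentially private clustering via hierarchically separated trees. KDD 2022. arXiv:2206.08646.
2. M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS 1998.
3. V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Parallel and efficient hierarchical $k$-median clustering. NeurIPS 2021.
4. V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Fast and accurate $k$-means++ via rejection sampling. NeurIPS 2020. arXiv:2012.11891.
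5. V. Cohen-Addad, D. Woodruff, S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. FOCS 2023. arXiv:2310.02882.
6. A. Backurs, Y. Dong, P. Indyk, I. Razenshteyn, T. Wagner. Scalable nearest neighbor search for optimal transport. ICML 2020.
7. N. Gravin, J. Jia. $L_1$ versus $L_2$ clustering: when does the choice of norm matter? arXiv:2611.07248.
8. B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: tight approximation ratios. NeurIPS 2020.
9. V. Cohen-Addad, A. Epasto, V. Mirrokni, S. Narayanan, P. Zhong. Near-optimal private and scalable $k$-clustering. NeurIPS 2022.
10. M. Dupré la Tour, M. Henzinger, D. Saulpic. Making old things new: a unified algorithm for differentially private clustering. ICML 2024. arXiv:2406.11649.
11. R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. SIAM J. Discrete Math., 2007.
12. G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS 2008.
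13. A. Naor. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523.
14. S. Bhore, A. Filtser, E. Oh, H. Shin, H. Singh. Geometric hashing in MPC with applications to clustering and stochastic embeddings. arXiv:2610.21371.
15. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
16. E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
17. C. A. Rogers. A note on coverings and packings. J. London Math. Soc., 1950.
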